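\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage[authoryear]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rB}{r^{B}}
\newcommand{\Bin}{\mathrm{Bin}}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Learning Bayesian Forecast Aggregation in Arbitrary Partial Evidence Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study repeated aggregation of forecasts about a binary event, where each of $n$ Bayesian experts observes a subset of $m$ conditionally independent signals. Babichenko and Garber showed that optimal aggregation can be learned when the evidence matrix is injective, which requires $m\le n$. We allow every evidence matrix and every distribution of signals. The benchmark is the Bayesian aggregator who sees the same reports and knows the entire environment.

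Our first main result is that this benchmark can always be learned when forecasts are reported on a finite scale. With $k$ possible reports per expert and $T$ periods, the minimax regret is $\min\{T,\sqrt{nmkT}\}$ up to logarithmic factors; the lower bound needs only logarithmically many experts and signals. Under unrestricted correlation, learning requires exponentially many periods.

Our second main result is that, under the learning parity with noise assumption, no efficient aggregator comes close. There are environments with identical binary signals in which the forecasts reveal the state with overwhelming probability, and yet every polynomial time aggregator does essentially no better than the constant forecast $\frac12$, even if he is told the environment.
\end{abstract}

\section{Introduction}

Can an aggregator learn to make the best use of experts whose evidence overlaps in an unknown and arbitrary way? \citet{BG} gave a positive answer for overlaps that are simple enough for all the evidence to be recovered from the forecasts by linear algebra. To ask the question in general, three points have to be settled:

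\begin{itemize}
\item[(a)] With whom does the aggregator compete?
\item[(b)] What do the experts report?
\item[(c)] Which resources are counted?
\end{itemize}

\noindent
\textbf{With whom does the aggregator compete?}
The benchmark of \citet{BG} is the \emph{omniscient forecast}, the posterior given all the signals. When there are more signals than experts, the forecasts usually do not determine it. In that case the aggregator misses the benchmark even if he has nothing left to learn. We therefore use the \emph{Bayesian aggregation}, the posterior given the reports, computed with full knowledge of the environment. No function of the reports does better, and it equals the omniscient forecast whenever the reports determine the latter.

\noindent
\textbf{What do the experts report?}
Each expert computes her posterior and reports it on a scale with $k$ levels. The report may be a percentage, a verbal grade such as ``likely'', or a vote. Different experts may use different scales, and the aggregator need not know them. We also examine exact reports.

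\noindent
\textbf{Which resources are counted?}
We count both the number of periods and the running time. For a well-conditioned injective evidence matrix both are polynomial. We show that in general the two behave very differently.

\subsection{Partial evidence environment}
There are $m$ signals, independent conditional on the state, and $n$ experts. The \emph{evidence matrix} $A\in\{0,1\}^{n\times m}$ records which expert observes which signal. \citet{BG} proposed this model as a compromise between conditionally independent experts, who are easy to aggregate, and arbitrarily correlated experts, who are not. Their algorithms use a vector $h$ with $A^{\top}h=\one_m$, which exists when $A$ is injective. Given such a vector, the omniscient forecast is a linear pool of the experts' log-odds.

A panel that draws on more sources than it has members will typically admit no such vector. The Bayesian aggregation then depends on the full distribution of every signal, so there is no evident finite list of parameters to estimate. This is the case that concerns us.

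\subsection{Summary of Results}
In a static environment, one aggregator guarantees regret $O(\sqrt{nmkT}\ln^3T)$ within $T$ periods, for all evidence matrices, priors, signal distributions and scales (Theorem \ref{th:upper}). The bound involves no condition number and no regularity of the signals. Up to the logarithmic factor it is optimal in all four parameters, as soon as $n$ and $m$ exceed a constant multiple of $\ln T$ (Theorem \ref{th:lower}). Thus about $nmk/\epsilon^2$ periods are necessary and sufficient for an average regret of $\epsilon$.

Both the finite scale and the static environment are needed. If either is dropped, learning fails for every matrix that has no zero column and does not have $\one_m$ in its row space (Proposition \ref{pro:imp}).

The aggregator of Theorem \ref{th:upper} is not computationally efficient. Under the learning parity with noise (LPN) assumption, this cannot be repaired (Theorem \ref{th:hard}). The gap is as large as it can be: the Bayesian aggregation has loss close to $0$, whereas every efficient aggregator has loss close to $\ln 2$ or more. It occurs already for identical binary signals, where each expert merely counts the favorable signals that she sees.

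\begin{table}[h]
\caption{Learning the Bayesian aggregation over all evidence matrices.}
\centering
\begin{tabular}{l|c|c|}
\multicolumn{1}{l}{} & \multicolumn{1}{c}{unlimited computation} & \multicolumn{1}{c}{polynomial time}\\ \cline{2-3}
static, finite scale & $\checkmark$ & $\times$ (under LPN)\\ \cline{2-3}
static, exact reports & $\times$ & $\times$\\ \cline{2-3}
dynamic & $\times$ & $\times$\\ \cline{2-3}
\end{tabular}
\end{table}

\subsection{Techniques}
In the log-likelihood space, a report compares a sum of independent random variables with $k-1$ thresholds. The main tool behind Theorem \ref{th:upper} is a quantization lemma. Every real random variable can be rounded to about $N$ values, in a way that depends only on its own law, so that any comparison of an independent sum with a threshold changes with probability about $1/N$. The number of summands enters only through a logarithm, and this is what makes the regret bound tight. The rounding repeatedly removes a shortest interval that carries a $1/N$ fraction of the remaining mass. As a result, if $r$ variables are rounded coarsely, then the same $r$ variables are widely spread. Their rounding errors grow by a factor of $\sqrt r$, and the concentration of their sum falls by the same factor.

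For Theorem \ref{th:lower} we hide a large table in the signals. The reports display a given entry so rarely that it is usually new to the aggregator when it matters.

For Theorem \ref{th:hard} we arrange the overlaps so that the forecasts amount to encryptions of many weak signals. Linear forms modulo $4$ suffice for the encryption, and auxiliary signals mask everything else. The difficulty is that the model has no pure noise. Every auxiliary signal is as informative as the signals that it hides, and there are far more of them. We choose the accuracy of the signals so that the state acts on each mask almost exactly as a shift by one. All these shifts move the experts' counts in the same direction, so a small amount of common evidence conceals them all at once.

\subsection{Related Literature}

\subsubsection{Forecast aggregation}
The closest work is \citet{BG}, from which we take the model and the passage to log-likelihoods. Their regret bound is $\tilde O(n\sigma^{-1}\sqrt T)$ for exact reports and injective matrices with smallest singular value at least $\sigma$. Their negative result for non-injective matrices concerns the omniscient benchmark, and so it does not decide whether the Bayesian aggregation can be learned. Overlapping evidence was modeled earlier by \citet{SPU}, and the one-shot problem of an ignorant aggregator is due to \citet{ABS}.

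\citet{LC} use the Bayesian benchmark, with square loss. They show that $\tilde\Omega(k^{n-2}/\epsilon)$ samples are needed for arbitrarily correlated experts with $k$ signal values each, and that $\tilde O(1/\epsilon^2)$ samples suffice for conditionally independent experts. Theorems \ref{th:upper} and \ref{th:lower} locate the whole partial evidence class between these extremes. \citet{FMNW} handle arbitrary overlaps by putting additional questions to the experts. Their opening example, which builds on \citet{Ney}, shows that one common signal can defeat aggregation. We use this effect in the proof of Theorem \ref{th:hard}.

Worst-case hardness is known for inference in belief networks \citep{Cooper}, for Bayesian reasoning in groups \citep{HJMR}, and for constructing a deterministic calibrated expert \citep{TZ}. Theorem \ref{th:hard} concerns expected loss, so the hard profiles have to be the typical ones.

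\subsubsection{Machine Learning}
Deriving regret bounds from covering numbers is standard \citep{YB,CBL}, as is the hypercube method for lower bounds \citep{Assouad}. What is new here is the size of the cover and the hard family. Quantile discretization of product distributions is used by \citet{GOWZ} to fool halfspaces. Its error grows with the number of variables, and we avoid this growth with the inequality of \citet{Kesten}. The LPN assumption goes back to \citet{BFKL}, and \citet{KMRRSS} used noisy parities to prove hardness of learning distributions. Masking a sum so that it discloses only a chosen function is a familiar device in cryptography; see, for instance, \citet{HIKR}.

\section{Model}

The state is $\omega\in\{0,1\}$, with prior $\mu=\Pro(\omega=1)\in(0,1)$. The signals $s_1,\dots,s_m$ take values in arbitrary measurable spaces and are independent given $\omega$. Expert $i\in[n]$ observes the signals in $A_i=\{j:A(i,j)=1\}$. Her forecast is $\Pro(\omega=1\mid (s_j)_{j\in A_i})$.

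A \emph{$k$-point scale}, $k\ge2$, is a list of $k-1$ thresholds in $(0,1)$, with repetitions allowed. Each expert has her own scale, and her report $F_i\in\{0,\dots,k-1\}$ is the number of thresholds that her forecast exceeds. With \emph{exact reports}, $F_i$ is the forecast itself. An \emph{environment} consists of the prior, the signal distributions, the evidence matrix and the scales. For $F=(F_i)_{i\in[n]}$, the Bayesian aggregation is
\[
\rB(F)=\Pro(\omega=1\mid F).
\]

In a \emph{static} environment the pairs $(\omega_t,F_t)$ are i.i.d. In a \emph{dynamic} environment the signal distributions may change between periods, and $\rB$ refers to the current ones. In period $t$ the aggregator sees $F_t$ and all earlier reports and states, and announces $r_t\in[0,1]$. His loss is given by $l(r,1)=-\ln r$ and $l(r,0)=-\ln(1-r)$. Unless stated otherwise, he knows only $n$, $k$ and the horizon $T\ge2$.

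\begin{definition}
The \emph{regret} of an aggregator in an environment is
\[
R(T)=\sum_{t=1}^T\E\big[l(r_t,\omega_t)-l(\rB(F_t),\omega_t)\big].
\]
\end{definition}

The constant forecast $\frac12$ has regret at most $T\ln2$. Throughout, $c$ and $C$ denote positive absolute constants, whose values may change. The distance between two laws is the total variation distance.

\section{Results}
\subsection{Unlimited Computation}

We first record that the change of benchmark does not suffice by itself. Signals that nobody observes do not affect $\rB$, so zero columns can be deleted.

\begin{proposition}\label{pro:imp}
Suppose that $A$ has no zero column and that $\one_m$ is not in its row space. There is $c_A>0$ such that, for every $T$, every aggregator who knows $A$ and $\mu=\frac12$ has regret at least $c_AT$
\begin{enumerate}
\item[(i)] in some static environment with exact reports, and
\item[(ii)] in some dynamic environment with fixed and known $2^{m+1}$-point scales.
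\end{enumerate}
\end{proposition}

The obstacle in (i) is that the late digits of a forecast can carry a message that only an informed aggregator can read. Our first main result shows that with finite precision no obstacle remains.

\begin{theorem}\label{th:upper}
There is an aggregator whose regret satisfies
\[
R(T)\le C\sqrt{nmkT}\,\ln^3T
\]
in every static environment with $n$ experts, $m$ signals and $k$-point scales.
\end{theorem}

\begin{theorem}\label{th:lower}
If $n,m\ge C\ln T$ and $k\ge2$, then every aggregator has regret
\[
R(T)\ge c\min\{T,\sqrt{nmkT}\}
\]
in some static environment with $n$ experts, $m$ signals and $k$-point scales. This holds even if he knows the prior, the evidence matrix and the scales.
\end{theorem}

\begin{remark}
Since the scales are arbitrary and unknown, Theorem \ref{th:upper} also covers experts who start from wrong priors, or who distort their beliefs by increasing bijections of $[0,1]$ before reporting. Such behavior only moves the thresholds.
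\end{remark}

\subsection{Polynomial Time}

In a \emph{coin environment} $(A,\gamma)$ the prior is $\frac12$, every signal is a bit that equals $\omega$ with probability $\frac{1+\gamma}2$, and reports are exact. A forecast is then equivalent to the expert's \emph{count}, the number of ones that she sees. All forecasts lie in a set of $2m+1$ values, so a $(2m+1)$-point scale transmits them without loss. By Theorem \ref{th:upper}, polynomially many periods suffice for learning. The next example indicates why the computation may nevertheless be hard.

\begin{example}
Let $R_1,R_2,R_3$ be the counts of three large disjoint sets of signals, and let $U$ be the count of a fourth, small set. Suppose that three experts have the counts $R_1+R_2$, $R_2+R_3$ and $R_3+R_1+U$. The sum of the three reveals the parity of $U$. Little else about $U$ is revealed, because adding $2$ to $U$ has the same effect as adding $(1,-1,1)$ to $(R_1,R_2,R_3)$.
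\end{example}

\begin{definition}
The \emph{LPN assumption} states that there is $\delta\in(0,\frac12)$ with the following property. Let $d$ be any fixed integer multiple of $\lambda$. Let $G\in\mathbb F_2^{d\times\lambda}$, $z\in\mathbb F_2^\lambda$ and $u\in\mathbb F_2^d$ be uniform, and let $e\in\mathbb F_2^d$ have i.i.d.\ Bernoulli$(\delta)$ entries, all independently. Then every probabilistic polynomial time algorithm distinguishes $(G,Gz+e)$ from $(G,u)$ with negligible advantage, that is, with advantage eventually below every inverse polynomial in $\lambda$.
\end{definition}

\begin{theorem}\label{th:hard}
Under the LPN assumption, one can draw in time polynomial in $\lambda$ a coin environment $(A,\gamma)$, with $n$, $m$ and $1/\gamma$ polynomial in $\lambda$, such that:
\begin{enumerate}
\item[(i)] the Bayesian aggregation has expected loss $2^{-\Omega(\lambda)}$;
\item[(ii)] for every polynomial horizon $T$, every probabilistic polynomial time aggregator has expected total loss at least $T(\ln2-O(1/\lambda))$, even if he is given $A$ and $\gamma$.
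\end{enumerate}
Both expectations include the draw of $A$. In particular, no polynomial time aggregator guarantees regret $\mathrm{poly}(n,m,k)\,T^{1-\epsilon}$ for any fixed $\epsilon>0$.
\end{theorem}

\begin{remark}\label{rem:vote}
The theorem also holds when each expert only votes, by reporting whether her forecast exceeds $\frac12$. The loss in (i) then becomes $O(1/\lambda)$. The proof is in Section \ref{sec:vote}.
\end{remark}

\section{Proofs}

We prove the positive result first and the negative results afterwards. Notation that is introduced inside a subsection is local to it.

\subsection{The log-likelihood space}\label{sec:ll}
Let $y_j$ be the log-likelihood ratio of $s_j$, state $1$ against state $0$. The log-odds of expert $i$'s forecast is $\ln\frac\mu{1-\mu}+\sum_{j\in A_i}y_j$. Hence, for suitable real numbers $\theta_{ia}$,
\begin{equation}\label{eq:report}
F_i=\Big|\Big\{a\in[k-1]:\ \sum_{j\in A_i}y_j>\theta_{ia}\Big\}\Big|.
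\end{equation}
In each state the variables $y_j$ are independent.

To construct environments we go in the other direction. Choose a finitely supported law for a real signal $x_j$ in state $0$. Define its law in state $1$ by \emph{tilting}:
\[
\Pro_1(x_j=x)=\Pro_0(x_j=x)\,e^x/Z_j,\qquad Z_j=\E_0[e^{x_j}].
\]
Then $y_j=x_j-\ln Z_j$. With a suitable scale, expert $i$ compares $\sum_{j\in A_i}x_j$ with any $k-1$ prescribed numbers. This scale depends on the signal distributions only through the constants $Z_j$.

\subsection{Proof of Theorem \ref{th:upper}}

\subsubsection{Quantization of the signals}

\begin{lemma}\label{lem:quant}
For every law $\nu$ on $\R$ and every integer $N\ge2$ there is a map $\phi_\nu:\R\to\R$ such that the following hold.
\begin{enumerate}
\item[(a)] If $y\sim\nu$, then for every integer $t\ge1$ some set of at most $4t$ numbers contains $\phi_\nu(y)$ with probability at least $1-e^{-t/N}$.
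\item[(b)] Let $y_1,\dots,y_m$ be independent with laws $\nu_1,\dots,\nu_m$, and let $\hat y_j=\phi_{\nu_j}(y_j)$. For every $\theta\in\R$, the probability that exactly one of $\sum_jy_j$ and $\sum_j\hat y_j$ exceeds $\theta$ is at most $C\ln^2(mN)/N$.
\end{enumerate}
\end{lemma}

We use the following special case of the inequality of \citet{Kesten}. Suppose that each of $r$ independent real random variables gives probability at most $\alpha\le\frac12$ to every closed interval of length $a>0$. Then their sum gives probability at most $C\alpha/\sqrt r$ to every such interval.

\begin{proof}[Proof of Lemma \ref{lem:quant}]
\emph{The construction.} Put $H_1=\R$. As long as $\nu(H_t)>0$, let $I_t$ be a shortest closed interval, possibly a single point, with
\[
\nu(I_t\cap H_t)\ge\nu(H_t)/N,
\]
and put $H_{t+1}=H_t\setminus I_t$. A shortest interval exists: by tightness a minimizing sequence stays in a bounded set, and the mass of a closed interval is upper semicontinuous in its endpoints. We have $\nu(H_{t+1})\le e^{-t/N}$, so almost every point is eventually removed.

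The \emph{cells} of step $t$ are the endpoints of $I_t$ that lie in $H_t$, taken as singletons, and the connected components of the open set $\mathrm{int}(I_t)\cap H_t$. The cells of the first $t$ steps are disjoint, and their endpoints are endpoints of $I_1,\dots,I_t$. So they consist of at most $2t$ singletons and at most $2t$ open intervals. Ignoring null cells, define $\phi_\nu(y)$ as the conditional mean of $\nu$ on the cell of $y$. It lies in that cell. This proves (a).

If $y$ is removed at step $t$, define its \emph{width} by $w(y)=\max_{t'\le t}|I_{t'}|$. The width is constant on each cell, and is at least the length of the cell. Let $L\ge0$, and let $H$ be one of the sets $\{w>L\}$ and $\{w\ge L\}$. If $\nu(H)>0$, then up to a null set $H=H_t$ for a step $t$ with $|I_t|\ge L$. The law $\nu(\cdot\mid H)$ therefore has two properties:
\begin{enumerate}
\item[(P1)] every closed interval shorter than $L$ has probability at most $1/N$;
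\item[(P2)] every open cell has probability at most $1/N$.
\end{enumerate}
The first follows from the minimality of $I_t$. For the second, consider an open cell of step $t'\ge t$. Its closed subintervals lie in $H_{t'}$ and are shorter than $I_{t'}$. So its mass is at most $\nu(H_{t'})/N\le\nu(H_t)/N$.

We turn to (b). Rank the indices by decreasing width of $y_j$, breaking ties by index, and let $w_{(1)}\ge\dots\ge w_{(m)}$ be the ranked widths. Fix a set $B$ of indices. Condition on $(y_j)_{j\notin B}$ and on the event that $B$ occupies the first $|B|$ places. This event says that each $j\in B$ outranks the first index outside $B$. Thus the variables $y_j$, $j\in B$, remain independent, and each satisfies (P1) and (P2) with $L=w_{(|B|+1)}$, where $w_{(m+1)}=0$.

Let $j^*$ be the first index in the ranking, and put
\[
S=\sum_jy_j,\qquad S'=y_{j^*}+\sum_{j\ne j^*}\hat y_j,\qquad \hat S=\sum_j\hat y_j.
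\]
Call two numbers \emph{separated} if exactly one of them exceeds $\theta$.

\emph{Rounding the first variable.} Condition on $j^*$ and on all the other variables. If $S'$ and $\hat S$ are separated, then the cell of $y_{j^*}$ is open and contains the fixed number $\theta-\sum_{j\ne j^*}\hat y_j$. At most one cell contains this number. By (P2), the probability is at most $1/N$. This completes the case $m=1$, so assume $m\ge2$.

\emph{Rounding the other variables.} Put $W^2=\sum_{r\ge2}w_{(r)}^2$. Given the cells of all the variables, the errors $y_j-\hat y_j$ are independent and have mean zero, and each ranges over an interval no longer than its width. By Hoeffding's inequality,
\[
|S-S'|\le W\sqrt{\ln N}
\]
except with probability $2/N^2$. Moreover, $W^2\le\sum_r r\,w_{(r)}^2$, where $r$ ranges over the powers of two in $[2,m]$. Put $\Lambda=\sqrt{\ln N\cdot\log_2m}$. If $S$ and $S'$ are separated, then $W>0$ and $|S-\theta|\le|S-S'|$. So, outside the exceptional event, one of these powers of two satisfies
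\begin{equation}\label{eq:close}
w_{(r)}>0\quad\text{and}\quad|S-\theta|\le\Lambda\sqrt r\,w_{(r)}.
\end{equation}

Fix $r$. Condition on the set $B$ of the first $r-1$ indices and on the variables outside $B$. This fixes $L=w_{(r)}$; suppose that $L>0$. By (P1) and Kesten's inequality, $S$ falls in any given closed interval of length $L/2$ with probability at most $C/(N\sqrt{r-1})$. The window in \eqref{eq:close} is covered by at most $4\Lambda\sqrt r+1$ such intervals. Hence \eqref{eq:close} has probability at most $C\Lambda/N$.

Summing over $r$, we find that $S$ and $\hat S$ are separated with probability at most $1/N+2/N^2+C\Lambda\log_2m/N$, which proves (b).
\end{proof}

\subsubsection{Covering the quantized environments}
Let $\mathcal P_q$ be the set of all laws of $F$ that arise from \eqref{eq:report} when the matrix and the thresholds are arbitrary, and the $y_j$ are independent real variables with at most $q$ values each.

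\begin{lemma}\label{lem:cover}
For $\eta\in(0,1)$, the set $\mathcal P_q$ has an $\eta$-cover whose size has logarithm at most $C\big(nm+(mq+nk)\ln(nmkq/\eta)\big)$.
\end{lemma}

\begin{proof}
Write $y_j=v_{j,\iota_j}$, where the indices $\iota_j\in[q]$ are independent and the $v_{j,\cdot}$ are real numbers. There are $2^{nm}$ choices of $A$. Replace the law of each $\iota_j$ by a law within distance $\eta/(2m)$ whose probabilities are multiples of $1/\lceil 2mq/\eta\rceil$. This moves the law of $F$ by at most $\eta/2$, and leaves at most $(2mq/\eta+2)^{mq}$ choices. Fix $A$ and the rounded laws.

Each parameter vector $(v,\theta)\in\R^D$, where $D=mq+n(k-1)$, defines the set
\[
\Big\{(\iota,i,a)\in[q]^m\times[n]\times[k-1]:\ \sum_{j\in A_i}v_{j,\iota_j}-\theta_{ia}>0\Big\}.
\]
The inequality is linear in $(v,\theta)$, so this family of sets has VC dimension at most $D$. By \citet{Haussler}, such a family has an $\epsilon$-cover of size at most $e(D+1)(2e/\epsilon)^D$, where distance is the probability of the symmetric difference under any given measure. Apply this with $\epsilon=\eta/(2nk)$, with $\iota$ drawn from the rounded laws, and with $(i,a)$ uniform. By a union bound over $(i,a)$, two parameter vectors at distance at most $\epsilon$ produce different profiles with probability at most $\eta/2$.
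\end{proof}

\subsubsection{The aggregator}
We may assume $T\ge4$. Suppose first that $m$ is known and that $nmk\le T$. Put
\[
N=\big\lceil\sqrt{nkT/m}\,\big\rceil\in[2,T],\qquad q=4\lceil N\ln(mT)\rceil.
\]

Fix a state. In this state, infinite values of the $y_j$ can have only one sign. Replacing them by a sufficiently large finite number of that sign changes $F$ with probability at most $1/T$. Now quantize each $y_j$ according to its law in this state. The quantizer depends neither on the expert nor on the threshold, so Lemma \ref{lem:quant}(b) applies to each of the $n(k-1)$ comparisons in \eqref{eq:report}. By Lemma \ref{lem:quant}(a), we can then restrict every $\hat y_j$ to $q$ values at a total cost of $1/T$. Thus, in each state, the law of $F$ is within distance $Cnk\ln^2T/N$ of $\mathcal P_q$.

Let $\mathcal Q_m$ be the set of laws of $(\omega,F)$ whose prior is a multiple of $1/T$, and whose two conditional laws belong to the cover of Lemma \ref{lem:cover} with $\eta=1/T$. Then
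\[
\ln|\mathcal Q_m|\le C\sqrt{nmkT}\ln^2T,
\]
and the true law $P$ is within distance $\epsilon=Cnk\ln^2T/N$ of some $Q\in\mathcal Q_m$.

For any law $Q$ define the rule
\[
f_Q(F)=\frac1T+\Big(1-\frac2T\Big)Q(\omega=1\mid F),
\]
where the conditional probability is $\frac12$ if $Q(F)=0$. Its loss always lies in $[0,\ln T]$. Under $Q$, its expected loss exceeds that of the best rule by at most $-\ln(1-2/T)\le4/T$. Let $L_P$ and $L_Q$ denote expected loss under $P$ and $Q$. For the $Q$ that is close to $P$,
\begin{align*}
L_P(f_Q)&\le L_Q(f_Q)+\epsilon\ln T\le L_Q(f_P)+\epsilon\ln T+\tfrac4T\\
&\le L_P(f_P)+2\epsilon\ln T+\tfrac4T\le L_P(\rB)+2\epsilon\ln T+\tfrac8T.
\end{align*}

The aggregator assigns weights $\pi_f$, with sum at most one, to a finite set of rules. He announces the average of the values $f(F_t)$, weighted in proportion to $\pi_f\exp(-\sum_{t'<t}l(f(F_{t'}),\omega_{t'}))$. The probabilities that he gives to the realized states telescope. So his total loss exceeds that of each rule $f$ by at most $\ln(1/\pi_f)$.

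To remove the knowledge of $m$, he gives total weight $1/T$ to each $m'\le T/(nk)$, divided equally among the rules $f_Q$ with $Q\in\mathcal Q_{m'}$. He also gives weight $1/T$ to the constant rule $\frac12$. If $nmk\le T$, then
\[
R(T)\le\ln T+\ln|\mathcal Q_m|+2\epsilon T\ln T+8\le C\sqrt{nmkT}\ln^3T.
\]
If $nmk>T$, then $R(T)\le\ln T+T\ln2\le2\sqrt{nmkT}$. \qed

\subsection{Proof of Theorem \ref{th:lower}}
We use a version of Assouad's lemma, whose proof is in Appendix \ref{ap}.

\begin{lemma}\label{lem:assouad}
Let $(P_b)$ be finitely supported laws of $(\omega,F)$, indexed by the binary vectors $b$ of some fixed length, and let $\mathcal G$ be a set of profiles. Suppose that:
\begin{enumerate}
\item[(a)] $P_b(F=f)\ge\pi>0$ for all $b$ and all $f\in\mathcal G$;
\item[(b)] for every $f\in\mathcal G$ there is a coordinate whose flip changes $P_b(\omega=1\mid f)$ by at least $\Delta$, for all $b$;
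\item[(c)] flipping any one coordinate moves $P_b$ by at most $1/(2T)$.
\end{enumerate}
Then the regret of every aggregator, averaged over a uniform $b$, is at least $T\pi|\mathcal G|\Delta^2/4$.
\end{lemma}

Put $M=\min\{\lfloor m/2\rfloor,T\}$ and $L=\min\{\lfloor n/2\rfloor(k-1)-1,T\}$. Let $N$ be the least power of two with $N\ge\max\{2L,\sqrt{160TL/M}\}$, and note that $N=O(T)$. The hidden parameter is a table of bits $b_{j,p}$, for $j\in[M]$ and $0\le p<N/2$. The prior is $\frac12$. Let $0<\epsilon<1/(2N)$.

\medskip\noindent
\textbf{Signals.} We give their laws in state $0$, and obtain the laws in state $1$ by tilting.
\begin{itemize}
\item There are $M$ \emph{rare} signals. Signal $j$ equals $0$ with probability $1-\frac1{2M}$. Otherwise it is \emph{active}, and it draws a \emph{tag} $\tau\in\{0,\dots,N-1\}$ with probability proportional to $e^{-\epsilon\tau}$. Its value is then $\ell+\epsilon\tau$, where its \emph{level} is
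\[
\ell=3+\big((\tau+b_{j,\lfloor\tau/2\rfloor})\bmod2\big).
\]
\item Two signals, $u$ and $v$, are uniform on $\{0,1\}$.
\item For $0\le a<\log_2N$, a \emph{digit} signal is uniform on $\{0,\epsilon2^a\}$. We denote the sum of the digit signals by $\epsilon U$.
\end{itemize}
The remaining signals are constant. Each pair of tags $\{2p,2p+1\}$ contains one tag of each level, so the constants $Z_j$ do not depend on $b$. Hence the scales below do not depend on $b$ either.

\medskip\noindent
\textbf{Experts.}
\begin{itemize}
\item Label the rare signals by distinct binary strings of length $\lceil\log_2M\rceil+1$. For each position and each bit value, one expert sees the rare signals with that value in that position, and reports whether any of them is active. These reports show whether exactly one rare signal is active and, if so, which one.
\item Each digit signal is reported by its own expert, so $U$ is known.
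\item Two experts see $u$ and $v$. Together they report $u+v$.
\item All the other experts see the rare signals, the digit signals and $u$. Between them, they compare the sum of these signals with the $L+1$ numbers $4+\epsilon(a-\frac12)$, for $a=N-L,\dots,N$.
\end{itemize}
The first three groups contain $O(\ln T)$ experts, and there are $M+O(\ln T)$ nonconstant signals. So the construction fits when $n,m\ge C\ln T$.

The reports depend on a tag only when exactly one rare signal is active and $\ell+u=4$. In that case they depend on it only through $\tau+U$, clipped to the interval $[N-L-1,N]$.

\medskip\noindent
\textbf{Passing to the limit.} The reports are a function of the discrete variables above, and this function does not depend on $\epsilon$. For a uniform $b$, the least average regret of any aggregator is
\[
\sum_{t\le T}\Big[H\big(\omega_t\mid F_t,(\omega_{t'},F_{t'})_{t'<t}\big)-H(\omega_t\mid F_t,b)\Big],
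\]
where $H$ denotes conditional entropy. This is continuous in the probabilities. It is therefore enough to prove the bound for the laws $P_b$ obtained as $\epsilon\to0$.

In the limit, in both states, $U$ is uniform, and the pair index $p=\lfloor\tau/2\rfloor$ of an active signal is uniform and independent of its level. The joint law of the state, the activities, the levels, the pair indices, $u$, $v$ and $U$ does not depend on $b$. The table only determines the parity of each tag. A rare signal has $Z_j=1+\frac{\kappa-1}{2M}$, where $\kappa=(e^3+e^4)/2<38$. So it is active with probability at most $19/M$ in either state, and $\zeta:=\sum_{j=1}^m\ln Z_j$ lies in $[0,20]$.

\medskip\noindent
\textbf{Applying Lemma \ref{lem:assouad}.} Let $\mathcal G$ consist of the profiles which show that exactly one rare signal $j$ is active, that $u+v=1$, that $\ell+u=4$, and that $N-L\le\tau+U\le N-1$. These profiles are indexed by $(j,\tau,U)$, so $|\mathcal G|\ge MLN/2$.

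Given $b$, such a profile determines every signal: $\ell$ is read from the table, $u=4-\ell$, and $v=\ell-3$. By considering state $0$ alone, its probability is at least
\[
\frac12\cdot\frac1{4M}\cdot\frac1{N^2}\cdot\frac14=\frac1{32MN^2}.
\]
This gives (a). The posterior log-odds at the profile is $4+v-\zeta$, and flipping $b_{j,\lfloor\tau/2\rfloor}$ flips $v$. This gives (b) with an absolute constant $\Delta$.

For (c), take two tables that differ only at $(j,p)$, and couple the two laws so that everything except the parities of the tags coincides. The reports differ only if signal $j$ is active, its pair index is $p$, and $N-L-1\le2p+U\le N-1$. This has probability at most
\[
\frac{19}M\cdot\frac2N\cdot\frac{L+1}N\le\frac{76L}{MN^2}\le\frac1{2T}.
\]
Lemma \ref{lem:assouad} now bounds the regret from below by
\[
\frac{cTL}{N}\ge c\min\{T,\sqrt{TLM}\}\ge c\min\{T,\sqrt{nmkT}\}.
\]
This proves the theorem. \qed

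\subsection{Proof of Proposition \ref{pro:imp}}
Since $\one_m$ is not in the row space, some $z\in\ker A$ has $\sum_jz_j\ne0$. Choose such a $z$ with minimal support, and assume that $z_1\ne0$. No restriction $z'$ of $z$ to a nonempty proper subset of its support lies in $\ker A$. Otherwise, one of $z'$ and $z-z'$ would contradict minimality.

Let $N$ be even and let $b\in\{0,1\}^{N/2}$. Choose $\epsilon>0$ so that $\epsilon N$ is smaller than $1$, and smaller than the absolute value of every nonzero subset sum of $z$. In state $0$, let $x_j$ be uniform on $\{0,z_j\}$ for $j\ge2$. Let $x_1=\ell z_1+\epsilon\tau$, where $\tau\in\{0,\dots,N-1\}$ has probability proportional to $e^{-\epsilon\tau}$ and $\ell=(\tau+b_{\lfloor\tau/2\rfloor})\bmod2$. Obtain state $1$ by tilting. The numbers $\ln Z_j$ do not depend on $b$, and they are bounded in terms of $z$ alone. Exact reports are equivalent to the vector $Ax$.

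Let $f_\tau$ be the profile in which $Ax$ is $\epsilon\tau$ times the first column of $A$. This column is nonzero. By the choice of $\epsilon$, the profile $f_\tau$ arises only if the tag is $\tau$ and $(\ell z_1,x_2,\dots,x_m)\in\ker A$. By minimality, this vector must equal $\ell z$. So $f_\tau$ has probability at least $2^{-m}/(eN)$, and its posterior log-odds is
\[
\epsilon\tau+\ell\sum_jz_j-\sum_j\ln Z_j.
\]
Flipping $b_{\lfloor\tau/2\rfloor}$ changes the posterior by at least some $\Delta>0$ that depends only on $z$. The flip affects the law only on one pair of tags, which has probability at most $6/N$ in each state. Lemma \ref{lem:assouad} with $N=12T$ proves (i).

For (ii), take $N=2$ and draw the single bit $b$ afresh in each period. Over both values of $b$, each expert has at most $2^{m+1}$ possible forecasts, and a fixed scale separates them. The history is independent of the current bit. At the profile $f_0$, every forecast is at distance at least $\Delta/2$ from one of the two possible posteriors. By Pinsker's inequality, the expected regret in each period is at least a positive constant that depends only on $z$. Some realization of the bits does at least as badly as the average. \qed

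\subsection{Proof of Theorem \ref{th:hard}}
Let $\delta$ be as in the LPN assumption, and fix an integer $h$ with $2(5/8)^h\le1-2\delta$. Implicit constants in this subsection may depend on $\delta$. Put
\[
d=16\cdot4^h\lambda,\qquad\rho=\lambda^{16},\qquad\gamma=\frac1{\rho+1},\qquad B=\frac\lambda{\gamma^2}.
\]
Draw a uniform $G\in\mathbb F_2^{d\times\lambda}$, with rows $g_1,\dots,g_d$. This is the only randomness in the environment.

\subsubsection{Encrypting one signal}
A \emph{block} is a vector $s$ of $M=1+\lambda^2+2hd=O(\lambda^2)$ signals. One of them is the \emph{message} $x$. Another $\lambda^2$ form $\lambda$ groups of size $\lambda$, and the parities of these groups form the \emph{key} $z\in\mathbb F_2^\lambda$. The rest form $d$ groups of size $2h$. Let $\xi_i$ be the sum of the first $h$ bits of the $i$th such group minus the sum of its last $h$ bits. Define $v(s)\in\{0,1,2,3\}^d$ by
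\[
v_i(s)=(2a_i+\xi_i)\bmod4,\qquad a_i=(x+g_i\cdot z)\bmod2.
\]
This is a linear function of the block modulo $4$. That is, $v_i(s)\equiv\sum_jc_{ij}s_j\pmod4$ for coefficients $c_{ij}\in\{0,1,2,3\}$ that are determined by $G$.

\begin{lemma}\label{lem:block}
Consider $B$ disjoint blocks $s^1,\dots,s^B$. In each state:
\begin{enumerate}
\item[(a)] the message of a block $s$ can be recovered from $(G,v(s))$ with error probability at most $2^{1-\lambda}$;
\item[(b)] no probabilistic polynomial time algorithm distinguishes $(G,v(s^1),\dots,v(s^B))$ with non-negligible advantage from a certain distribution that does not depend on the state.
\end{enumerate}
\end{lemma}

\begin{proof}
In both states, the difference of two signals equals $1$ and $-1$ with probability $(1-\gamma^2)/4$ each. So the law of $\xi_i$ is symmetric and does not depend on the state. Its characteristic function at $\pi/2$ and at $\pi$ gives, modulo $4$,
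\[
\Pro(\xi_i\equiv0)-\Pro(\xi_i\equiv2)=\alpha:=\Big(\frac{1+\gamma^2}2\Big)^h,\qquad\Pro(\xi_i\text{ is even})=\frac{1+\gamma^{2h}}2.
\]
Note that $2^{-h}\le\alpha\le(5/8)^h$.

(a) Give each candidate $(x',z')$ the score $\sum_i\cos\big(\frac\pi2(v_i-2a_i')\big)$, where $a'_i=(x'+g_i\cdot z')\bmod2$. Given $(x,z)$, the summands are i.i.d.\ and lie in $[-1,1]$. Their mean is $\alpha$ for the true candidate, $-\alpha$ if only $x'$ is wrong, and $0$ if $z'\ne z$. By Hoeffding's inequality, the true candidate is the only one with score above $\alpha d/2$, except with probability $2^{\lambda+1}e^{-\alpha^2d/8}\le2^{1-\lambda}$.

(b) Given that $\xi_i$ is odd, $v_i$ is uniform on $\{1,3\}$, whatever $a_i$ is. Given that $\xi_i$ is even, $v_i/2$ is the bit $a_i$ flipped with a fixed probability in $[\frac12-\alpha,\frac12]\subseteq[\delta,\frac12]$. So $v(s)$ can be generated from $x\one_d+Gz+e$, with $e$ as in the LPN assumption, by an efficient channel that does not depend on the state. The key is independent of $x$ given the state, and is within distance $\lambda\gamma^\lambda$ of uniform. By the LPN assumption we may replace $Gz+e$ by a uniform vector, and this removes the dependence on $x$.

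Given $G$ and the state, the blocks are independent and can be sampled efficiently. So the replacement can be made in one block at a time. Since $B$ is polynomial, the total advantage is negligible.
\end{proof}

\subsubsection{The evidence matrix}
Add a row $i=0$ with $c_{0j}=0$ and $v_0=0$. The environment has the following disjoint sets of signals:
\begin{itemize}
\item the blocks $s^\beta$, for $\beta\in[B]$;
\item a \emph{core} of $\rho$ signals, with count $K$;
\item for each $\beta\in[B]$, $i\in\{0,\dots,d\}$ and $a\in[5]$, a \emph{mask} of $\rho$ signals, with count $R_{\beta ia}$.
\end{itemize}
There is one expert for each triple $(\beta,i,a)$. She sees the core, the four masks $(\beta,i,a')$ with $a'\ne a$, and the signals $s^\beta_j$ with $c_{ij}\ge a$. All sizes are polynomial in $\lambda$.

Let $J$ be the $5\times5$ matrix of ones. Let $u_i(s)\in\mathbb Z^5$ have the coordinates $\sum_{j:c_{ij}\ge a}s_j$, for $a\in[5]$. These coordinates add up to $\sum_jc_{ij}s_j\equiv v_i(s)\pmod4$. The counts of the five experts $(\beta,i,\cdot)$ form the vector
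\begin{equation}\label{eq:counts}
X_{\beta i}=K\one_5+(J-I)R_{\beta i}+u_i(s^\beta).
\end{equation}

\subsubsection{The forecasts reveal the state}
The coordinates of $X_{\beta i}$ add up to $K+v_i(s^\beta)$ modulo $4$. Subtracting the corresponding sum for $i=0$ gives $v_i(s^\beta)$. By Lemma \ref{lem:block}(a), all $B$ messages can be recovered, except with probability $B2^{1-\lambda}$. Their majority differs from $\omega$ with probability at most $e^{-B\gamma^2/2}=e^{-\lambda/2}$. The expected loss of the Bayesian aggregation is $H(\omega\mid F,G)$, and by Fano's inequality it is $2^{-\Omega(\lambda)}$. This proves (i).

\subsubsection{Efficient aggregators cannot find the state}
We claim that a probabilistic polynomial time algorithm that receives $G$ and all the counts distinguishes the two states with advantage $O(1/\lambda)$. The choice of $\gamma$ is explained by the next lemma, which is proved in Appendix \ref{ap}. For laws on the integers write $\mathsf h^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. Recall that $\mathsf h^2$ is subadditive over independent coordinates, and that $\mathsf h$ bounds the total variation distance.

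\begin{lemma}\label{lem:shift}
Let $\gamma=1/(\rho+1)$. Let $P$ be the law of $\Bin(\rho,\frac{1+\gamma}2)-1$, and let $Q$ be the law of $\Bin(\rho,\frac{1-\gamma}2)$. Then $\mathsf h^2(P,Q)=O(\rho^{-3})$.
\end{lemma}

The law $Q$ is unimodal, and its largest atom is $O(\rho^{-1/2})$. So shifting it by an integer $w$ moves it by $O(|w|\rho^{-1/2})$.

\emph{Step 1: removing the state from the core and the masks.} Rewrite \eqref{eq:counts} as
\[
X_{\beta i}=K'\one_5+(J-I)R'_{\beta i}+u_i(s^\beta),\qquad K'=K+4\omega,\quad R'_{\beta ia}=R_{\beta ia}-\omega.
\]
In state $0$, the variables $K'$ and $R'_{\beta ia}$ are i.i.d.\ with law $Q$. In state $1$, each $R'_{\beta ia}$ has law $P$, and $K'$ has law $P$ shifted by $5$. There are $5(d+1)B=O(\lambda^2\rho^2)$ masks. By Lemma \ref{lem:shift}, replacing all these variables by i.i.d.\ draws from $Q$ moves the joint law by $O(\lambda\rho^{-1/2})$. We make this replacement. From now on, only the blocks depend on the state.

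\emph{Step 2: most blocks disclose only their encryption.} We have $(J-I)^{-1}=\frac14J-I$. Let $e_1$ be the first unit vector. The coordinates of $u_i(s)-v_i(s)e_1$ add up to a multiple of $4$. Hence
\[
w_i(s):=(J-I)^{-1}\big(u_i(s)-v_i(s)e_1\big)
\]
is an integer vector, and its entries are at most $3M$ in absolute value. In these terms,
\begin{equation}\label{eq:masked}
X_{\beta i}=K'\one_5+v_i(s^\beta)e_1+(J-I)\big(R'_{\beta i}+w_i(s^\beta)\big).
\end{equation}

Let $g(x)=\min_{|w|\le3M}Q(x-w)$, where $w$ ranges over integers. By unimodality, $g(x)=\min\{Q(x-3M),Q(x+3M)\}$, so $g$ has total mass $1-O(M\rho^{-1/2})$. Whatever $s^\beta$ is, the law of the vector $Y_\beta=(R'_{\beta i}+w_i(s^\beta))_{i=0}^d$ dominates the product of $5(d+1)$ copies of $g$. This product has mass $1-\eta$, where
\[
\eta=O(dM\rho^{-1/2})=O(\lambda^{-5}).
\]

We can therefore generate $Y_\beta$ as follows. Declare the block \emph{exposed} with probability $\eta$, independently of everything else. If it is not exposed, draw $Y_\beta$ from the normalized product, without looking at the block. If it is exposed, draw $Y_\beta$ from the normalized remainder, which depends on $s^\beta$. This is efficient: write the law of each coordinate as $g$ plus a remainder, and call the block exposed if some coordinate uses its remainder. All the probabilities involved are explicit rational numbers of polynomial length, so the sampling error can be made negligible.

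By \eqref{eq:masked}, the counts are now produced by an efficient procedure that does not know the state. Besides $G$, it needs $v(s^\beta)$ for the unexposed blocks and $s^\beta$ for the exposed ones.

\emph{Step 3: the exposed blocks carry little information.} In each state, the relative entropy of one signal with respect to a fair bit is at most $\gamma^2$. The expected number of signals in exposed blocks is $\eta BM$. By Pinsker's inequality, replacing them all by fair bits moves the joint law by at most
\[
\sqrt{\eta BM\gamma^2}=\sqrt{\eta\lambda M}=O(1/\lambda).
\]
After this replacement, the state enters only through the vectors $v(s^\beta)$. By Lemma \ref{lem:block}(b), the remaining advantage is negligible. This proves the claim.

Now take an efficient aggregator. Given $G$ and one profile of counts, choose $t\in[T]$ uniformly, simulate $t-1$ earlier periods, and give him the corresponding forecasts in period $t$. Let $r$ be his announcement, and guess state $1$ with probability $r$. By the claim, $\E_1[r]-\E_0[r]=O(1/\lambda)$. Since $-\ln r\ge\ln2+1-2r$, his average expected loss per period is
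\[
\tfrac12\E_1[-\ln r]+\tfrac12\E_0[-\ln(1-r)]\ \ge\ \ln2-\big(\E_1[r]-\E_0[r]\big)\ \ge\ \ln2-O(1/\lambda).
\]
This proves (ii). The last statement of the theorem follows by taking $k=2m+1$ and a sufficiently large polynomial $T$. \qed

\subsubsection{Proof of Remark \ref{rem:vote}}\label{sec:vote}
The \emph{margin} of an expert is the number of ones that she sees minus the number of zeros. Her vote says whether it is positive. Add $D=\lambda^6\rho$ new signals, each with its own new expert. Replace each old expert by $D+1$ copies, where copy $t\in\{0,\dots,D\}$ also sees the first $t$ new signals.

In each state, the new signals are within distance $\gamma\sqrt D\le\lambda^{-5}$ of fair bits. The votes can be computed from these signals and the old counts, so (ii) still holds.

Each old expert sees $O(\rho)$ signals, so all the old margins are at most $\lambda\sqrt\rho$ in absolute value, except with probability $2^{-\Omega(\lambda)}$. The margins of the prefixes of the new signals form a walk with steps $\pm1$, which the new experts reveal. By the reflection principle for the fair walk, it visits every integer of absolute value at most $\lambda\sqrt\rho+1$, except with probability $O(\lambda\sqrt{\rho/D})+\lambda^{-5}=O(\lambda^{-2})$. In that case the votes of the copies determine every old margin. So the state can be guessed with error probability $O(\lambda^{-2})$, and Fano's inequality bounds the Bayesian loss by $O(1/\lambda)$. \qed

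\appendix

\section{Proofs of the Auxiliary Lemmas}\label{ap}

\begin{proof}[Proof of Lemma \ref{lem:assouad}]
Write $r_b(f)=P_b(\omega=1\mid f)$. Let $r_t(f)$ be the announcement that the aggregator would make in period $t$ at the profile $f$. It is a function of the history and of his own randomness. His regret at $f$ is the relative entropy of Bernoulli$(r_b(f))$ with respect to Bernoulli$(r_t(f))$. By Pinsker's inequality and (a), his regret in period $t$ is at least
\[
2\pi\sum_{f\in\mathcal G}\E_b\big[(r_t(f)-r_b(f))^2\big].
\]
Fix $f$, and pair each $b$ with the vector $b'$ obtained by the flip in (b). By (c), the histories under $b$ and $b'$ can be coupled so that they agree with probability at least $\frac12$. When they agree, the two squared errors add up to at least $\Delta^2/2$. So the average over $b$ of each expectation in the sum is at least $\Delta^2/8$. Summing over $f$ and $t$ proves the lemma.
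\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:shift}]
For an integer $x$ put $t=(2x+1-\rho)/(\rho+1)$. For $0\le x\le\rho-1$,
\[
\frac{P(x)}{Q(x)}=\frac{\rho-x}{x+1}\Big(\frac{1+\gamma}{1-\gamma}\Big)^{2x+1-\rho}=\frac{1-t}{1+t}\Big(\frac{1+\gamma}{1-\gamma}\Big)^{t/\gamma}.
\]
On taking logarithms, the leading terms cancel. For $|t|\le\frac12$,
\[
\ln\frac{P(x)}{Q(x)}=-2\artanh t+\frac{2t}\gamma\artanh\gamma=O(|t|^3+\gamma^2|t|).
\]
Under both laws $t$ has mean $\pm\gamma^2$, and Hoeffding's inequality gives $\E[t^2]=O(\rho^{-1})$, $\E[t^6]=O(\rho^{-3})$ and $\Pro(|t|>\frac12)=e^{-\Omega(\rho)}$. Therefore
\[
\mathsf h^2(P,Q)\le C\,\E_Q\big[t^6+\gamma^4t^2\big]+P\big(|t|>\tfrac12\big)+Q\big(|t|>\tfrac12\big)=O(\rho^{-3}).\qedhere
\]
\end{proof}

\end{document}
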